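# Fault-Tolerant Cooperative Manipulation without Communication: An Exact Topological Criterion for Deterministic Teams with Symmetric Input Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which regulation tasks $N$ robotic agents that rigidly grasp an object can complete without communication or force/torque sensors. Each agent measures the object's state with its own bounded error. Torques and disturbances lie in compact convex sets symmetric about the origin, the dynamic parameters lie in a known compact set, and a fixed but unknown subset of the agents may apply arbitrary admissible torques. The remaining, healthy agents share a clock and are assumed to be jointly strong enough to hold the object. Let $\sigma$ be the worst-case number of healthy agents needed to overpower the disturbance and the faulty agents in one direction at one pose. Let $\kappa$ be the lowest dimension in which the task is topologically obstructed. We prove that a deterministic protocol can, for some positive noise bound, bring the object from rest anywhere in a compact polyhedron into an open target by a common deadline if and only if $\sigma\le\kappa$. Global reorientation has $\kappa=1$, pointing an axis has $\kappa=2$, and reorientation with a common quaternion sign has $\kappa=3$. Agents with equal wrench sets therefore tolerate at most zero, one and two faults in these tasks, however large the team is. The construction gives no useful bounds on the deadline or the admissible noise.

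## 1. Introduction

Teams of robots are used to move objects that exceed the capacity of any one of them, and much effort has gone into making such teams work without exchanging messages. Decentralized schemes go back at least to (Khatib et al., 1996). Our starting point is (Verginis et al., 2016), where each agent recovers the object's state from its own joints and runs an adaptive quaternion-based law without force/torque sensors. Disturbances are added in (Verginis et al., 2020), and unknown grasp positions in (Culbertson et al., 2021). These three analyses give every agent the same value of the object's state. In practice each agent has its own measurement error, so two agents may disagree on which way the object should go.

Such choices cannot be avoided in global tasks. Continuous time-invariant feedback cannot globally stabilize an attitude (Bhat and Bernstein, 2000), even if it is dynamic (Belabbas and Ko, 2024). Discontinuous memoryless feedback can be defeated by arbitrarily small noise (Sanfelice et al., 2006). The established remedy is hybrid feedback, in which a logic variable commits to one route. It gives global results for attitude control (Mayhew et al., 2011), pointing (Mayhew and Teel, 2013) and networks of rigid bodies that exchange information (Lin et al., 2026). A team without communication, however, has one copy of the logic variable per agent, and the copies may differ.

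The object itself offers a channel. Signaling through the plant is a classical idea (Witsenhausen, 1968), and (Wang and Schwager, 2015) uses the payload's motion to align followers with a leader. But the disturbance on a heavy load may exceed anything that one agent can exert, and a faulty agent can cancel a healthy one. Then no leader can be heard.

Agreement under interference is well studied in distributed computing. One fault can prevent consensus (Fischer et al., 1985; Santoro and Widmayer, 1989). In asynchronous shared memory, more than $k$ processes can agree on at most $k$ values exactly when fewer than $k$ of them may crash (Chaudhuri, 1993; Borowsky and Gafni, 1993; Herlihy and Shavit, 1999; Saks and Zaharoglou, 2000). Closest in form to our result is the characterization of simplex agreement on a complex by its connectivity in (Albert and Rajsbaum, 2026); see also (Rybicki and Verbitsky, 2026). These works concern processes that exchange digital data, whereas our agents see only the noisy motion caused by the sum of their efforts.

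In this paper we give a necessary and sufficient condition for a regulation task to be solvable without communication. We assume deterministic protocols, symmetric convex input bounds, a fixed fault set, and healthy agents that can jointly hold the load. The condition is $\sigma\le\kappa$, where $\sigma$ measures the team and $\kappa$ the task. We show that:

i) if $\sigma>\kappa$, every causal protocol fails at every positive noise level, whether it is hybrid, adaptive or time-varying;

ii) if $\sigma\le\kappa$, a sampled protocol succeeds for small enough noise, without knowing the dynamic parameters or which agents are faulty;

iii) in the absence of faults, a team with proportional wrench sets therefore withstands a disturbance of the same shape exactly when its $\kappa$ strongest members can overpower it.

The main difficulty is ii) for $\sigma\ge2$, where every single agent can be masked completely. We make the agents test their private estimates against each other repeatedly, and prove that the resulting space of observable histories has topological dimension at most $\sigma-1$. An obstruction of dimension $\kappa\ge\sigma$ vanishes on such a space. Part i) adapts the indistinguishability method of distributed computing to continuous dynamics.

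Section 2 collects notation and background, and Section 3 states the model and the problem. Section 4 proves the criterion, Section 5 evaluates it on standard tasks, and Section 6 concludes.

## 2. Notation and Preliminaries

### 2.1 Notation

We write $\mathcal N=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm or the cardinality, and $\operatorname{sat}$ for the projection of $\mathbb R$ onto $[-1,1]$. Sums of sets are Minkowski sums. The support function of a compact convex set $A$ is $h_A(s)=\max_{a\in A}s^Ta$.

We use Filippov's lemma (Filippov, 1962): if $\phi$ is continuous, $U$ is compact and a measurable function satisfies $f(t)\in\phi(t,U)$, then $f(t)=\phi(t,u(t))$ almost everywhere for some measurable $u$ with values in $U$.

### 2.2 Polyhedra and Dimension

A *compact polyhedron* $K$ is a space identified, by a homeomorphism, with a finite simplicial complex. Its skeleton $K^{(j)}$ is the union of the simplices of dimension at most $j$. For each vertex $w$, the barycentric coordinate $b_w:K\to[0,1]$ is continuous, and $\sum_wb_w=1$. The closure of $\{b_w>0\}$ is a contractible subcomplex, the *closed star* of $w$. Given a map on $K$, every homotopy of its restriction to a subcomplex extends to a homotopy of the map (Hatcher, 2002, Proposition 0.16).

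We need four facts on the topological dimension of separable metric spaces (Engelking, 1978, Chapter 1).

- **(D1)** A subspace of a countable product of finite sets has dimension at most $0$.
- **(D2)** A space that is a countable union of closed subsets of dimension at most $n$ has dimension at most $n$.
- **(D3)** A space that is a union of $k$ arbitrary subsets of dimension at most $0$ has dimension at most $k-1$.
- **(D4)** If $\dim H\le k-1$ and $\{O_w\}$ is a finite open cover of $H$, there is a closed cover $\{A_w\}$ with $A_w\subset O_w$ such that no point lies in more than $k$ of the $A_w$.

## 3. Problem Formulation

We study $N$ agents that hold one object with rigid grasps. They share a clock and any information given off-line. They exchange no messages on-line and have no force/torque sensors.

### 3.1 Kinematics

The object's pose $x$ lies in $\mathbb G=\mathbb R^3\times SO(3)$. We also allow $\mathbb G=\mathbb R^3\times S^3$, which describes agents whose unit quaternion estimates have a common sign. The velocity is $v=[\dot p^T,\omega^T]^T\in\mathbb R^6$, and $\rho$ is the Riemannian distance on $\mathbb G$ for which the speed is $|v|$. The distance between states $\chi=(x,v)$ and $\chi'=(x',v')$ is $\max\{\rho(x,x'),|v-v'|\}$.

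For $\rho(x,r)\le1$, let $e(x,r)\in\mathbb R^6$ be the gradient of $\frac12\rho(\cdot,r)^2$, so that $\frac{d}{dt}\frac12\rho(x,r)^2=e^Tv$ for fixed $r$. The map $e$ is smooth, and $|e(x,r)|=\rho(x,r)$.

The *workspace* $\Omega\subset\mathbb G$ is a connected open set of collision-free, nonsingular poses, on which the agents' joint variables are smooth functions of $x$.

### 3.2 Dynamics

We use the coupled object–agent model of (Verginis et al., 2016) with a disturbance wrench $d$:

$$
\Phi_\theta(x,v,\dot v):=M_\theta(x)\dot v+C_\theta(x,v)v+g_\theta(x)=\sum_{i\in\mathcal N}B_i(x)\tau_i+d. \tag{1}
$$

The constant parameter $\theta$ is unknown and lies in a known compact set $\Theta$. All terms are smooth in the state and, with their state derivatives, jointly continuous in the state and $\theta$. The matrix $M_\theta$ is symmetric positive definite, $C_\theta$ is linear in $v$, and $\dot M_\theta-2C_\theta$ is skew-symmetric. For an arm with geometric Jacobian $J_i$ and object-to-agent Jacobian $J_{O_i}$, the input matrix is $B_i=J_{O_i}^TJ_i^{-T}$. Any known smooth $B_i$ is allowed.

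The inputs satisfy $\tau_i\in U_i$ and $d\in D$. These sets are compact, convex and symmetric about the origin, and $D=\{0\}$ is allowed. The *wrench set* of agent $i$ is $W_i(x)=B_i(x)U_i$.

A set $F$ of agents is *faulty*, and the others are *healthy*. The set $F$ is constant and unknown, and belongs to a known nonempty family $\mathcal F$. The fault-free case is $\mathcal F=\{\emptyset\}$. Faulty agents apply arbitrary admissible torques, so the total adverse wrench ranges over

$$
D_F(x)=D+\sum_{i\in F}W_i(x).
$$

**Assumption 1.** The healthy agents can hold the load. That is, for all $x\in\Omega$, $\theta\in\Theta$ and $F\in\mathcal F$,

$$
g_\theta(x)+D_F(x)\subset\operatorname{int}\sum_{i\notin F}W_i(x).
$$

### 3.3 Protocols and Tasks

Agent $i$ receives a measurement $y_i(t)=(\hat x_i(t),\hat v_i(t))$ within distance $\delta$ of $\chi(t)$. A *protocol* assigns to each agent a deterministic map from measurement signals to measurable $U_i$-valued signals. The map must be causal: measurements that agree on $[0,t)$ give torques that agree almost everywhere on $[0,t)$. No other regularity is required, and different agents may use different maps.

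A *task* consists of a nonempty compact polyhedron $K\subset\Omega$ of initial poses and a nonempty open target $\mathcal T\subset\Omega$. An *execution* is a solution of (1), on any time interval starting at $0$, with $x(0)\in K$ and $v(0)=0$, in which the healthy agents follow the protocol. The choices of $\theta$, $F$, the measurement errors, and the measurable disturbance and faulty torques are arbitrary within their bounds.

A protocol is *safe* if all executions stay in one compact subset of $\Omega\times\mathbb R^6$. It *solves* the task if it is safe and there is a time $T$ such that $x(t)\in\mathcal T$ for all $t\ge T$ in every execution. A task is *solvable* if some protocol solves it for some $\delta>0$.

**Problem 1.** Under Assumption 1, determine which tasks are solvable.

## 4. Main Results

We begin with the two quantities that enter the criterion. For $F\in\mathcal F$, let

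$$
\sigma_F=\min\Big\{|S|:\ S\subset\mathcal N\setminus F,\ \ \sum_{i\in S}W_i(x)\not\subset D_F(x)\text{ for some }x\in\Omega\Big\}.
$$

Assumption 1 gives $1\le\sigma_F\le N-|F|$. The *signaling order* of the team is $\sigma=\max_{F\in\mathcal F}\sigma_F$.

Call a subset of $\Omega$ *deformable* if its inclusion is homotopic, within $\Omega$, to a map into $\mathcal T$. The *obstruction index* of the task is

$$
\kappa=\min\{j:\ K^{(j)}\text{ is not deformable}\},
$$

with $\kappa=\infty$ if $K$ is deformable. Since $\Omega$ is path connected, $\kappa\ge1$.

**Theorem 1.** *Consider the model of Section 3 under Assumption 1. A task is solvable if and only if $\sigma\le\kappa$.*

Necessity follows from Theorem 2 below, and sufficiency from Theorem 3.

### 4.1 Impossibility

The measurement errors can confine the discontinuities of each agent's behavior to thin sets of initial poses. On a $k$-dimensional family of initial poses, these sets can be placed so that at most $k$ of them meet. An adversary that can cancel any $k$ agents then makes the motion depend continuously on the initial pose.

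**Theorem 2.** *Let $\sigma>\kappa$ and $\delta>0$, and consider any safe protocol.*

*(a) For every $T\ge0$, some execution has $x(T)\notin\mathcal T$.*

*(b) Let $\mathcal A$ be an open set of states such that every execution, from the moment it enters $\mathcal A$, keeps its pose in $\mathcal T$. Then some execution on $[0,\infty)$ never enters $\mathcal A$.*

**Proof.** Put $k=\kappa$. Fix any $\theta$, and fix $F$ with $\sigma_F>k$. Below, $i$ ranges over the healthy agents. Realize $X=K^{(k)}$ as a finite union of simplices of dimension at most $k$ in some $\mathbb R^n$.

*Step 1: grids in general position.* Give each agent a shift $c_i\in\mathbb R^n$. Its *cubes of level $l$* are the sets $c_i+2^{-l}(a+[0,1)^n)$ with $a\in\mathbb Z^n$. Its *walls* are the compact sets

$$
Z_i^l=\{\xi\in X:\ \text{some coordinate of }\xi-c_i\text{ lies in }2^{-l}\mathbb Z\}.
$$

We choose the shifts so that, for every $l$, no point lies on the walls of $k+1$ different agents.

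To see that this is possible, fix distinct agents $i_0,\dots,i_k$ and coordinate indices $j_0,\dots,j_k$. The image of $X$ under $\xi\mapsto(\xi_{j_0},\dots,\xi_{j_k})$ is a null set in $\mathbb R^{k+1}$, and so is its sum with $\mathbb Q^{k+1}$. For almost all shifts, the vector $(c_{i_0,j_0},\dots,c_{i_k,j_k})$ lies outside that sum. There are only finitely many choices of agents and indices.

*Step 2: the measurements.* Let $\mathcal X\subset\Omega\times\mathbb R^6$ be a compact set containing all executions. Let $L$ be a common Lipschitz constant of the solutions of (1) in $\mathcal X$. Divide time into rounds $[t_m,t_{m+1})$, where $t_m=m\delta/(4L)$. Fix a finite set $\mathcal Y$ within $\delta/4$ of every point of $\mathcal X$.

We construct, round by round, executions $\chi(\xi,t)$ that start at $(\xi,0)$ and are jointly continuous in $\xi\in X$ and $t$. Suppose this has been done up to $t_m$. By uniform continuity, there is a level $l_m$, at least as large as all earlier ones, such that $\chi(\cdot,t_m)$ varies by at most $\delta/4$ on each cube of that level.

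For each such cube $Q$ of agent $i$ that meets $X$, choose a point of $\mathcal Y$ within $\delta/2$ of $\chi(\xi,t_m)$ for all $\xi\in Q\cap X$. Let this point be the agent's measurement throughout the round, for all these $\xi$. The cubes are nested, so the agent's entire measurement history up to $t_{m+1}$ depends only on its cube of level $l_m$. By causality, so does its torque $\tau_i(\xi,\cdot)$.

*Step 3: the adverse wrench.* By Step 1 and compactness, there is $r_m>0$ such that no point of $X$ is within $r_m$ of $k+1$ of the sets $Z_i^{l_m}$. Put

$$
\varphi_i(\xi)=\min\{1,\operatorname{dist}(\xi,Z_i^{l_m})/r_m\},
$$

with $\varphi_i=1$ if the wall is empty. The torque $\tau_i(\xi,\cdot)$ is bounded and is locally constant in $\xi$ off the wall, while $\varphi_i$ vanishes on the wall. Hence $\xi\mapsto\varphi_i(\xi)\tau_i(\xi,\cdot)$ is continuous into $L^\infty$. Continue $\chi$ through the round by solving

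$$
\Phi_\theta(x,v,\dot v)=\sum_{i\notin F}\varphi_i(\xi)B_i(x)\tau_i(\xi,t). \tag{2}
$$

This is (1) with adverse wrench $-\sum_{i\notin F}(1-\varphi_i)B_i\tau_i$. The set $S=\{i:\varphi_i(\xi)<1\}$ has at most $k<\sigma_F$ elements. By symmetry and convexity, the adverse wrench therefore lies in

$$
\sum_{i\in S}W_i(x)\subset D_F(x).
$$

Filippov's lemma realizes it by a measurable disturbance and measurable faulty torques.

While the solution stays within $\delta/2$ of $\chi(\xi,t_m)$, all measurement errors are at most $\delta$. It is then an execution, so it stays in $\mathcal X$ and moves by at most $\delta/4$. Thus it exists, and is an execution, for the whole round. Continuous dependence for (2) completes the induction.

The pose component of $\chi$ on $X\times[0,T]$ is a homotopy in $\Omega$ that starts at the inclusion of $X$. Since $X$ is not deformable, (a) follows.

*Step 4: an infinite execution.* For each integer $T$, take one of the constructed executions with $x(T)\notin\mathcal T$. It avoids $\mathcal A$ on $[0,T]$. Pass to a subsequence along which:

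- each agent's measurement in each round is eventually constant, which is possible because $\mathcal Y$ is finite;
- the states converge uniformly on bounded intervals;
- the disturbances and faulty torques converge weak-$*$ in $L^\infty$.

On each bounded interval, the healthy torques eventually equal the protocol's response to the limiting measurements. Equation (1) is affine in the inputs, and the input sets are closed and convex. The limit is therefore an execution, and it avoids the open set $\mathcal A$. ∎

**Remark 1.** Part (b) shows that dropping the common deadline does not help a protocol that holds the object once it has arrived. The proof also applies when the agents know $\theta$ and $F$.

### 4.2 Agreement through the Object

We first describe the exchange of information abstractly. Fix $k\ge1$ and a finite nonempty set $\mathcal J$ of *types*. Each type $j$ has a nonempty set $S_j$ of at most $k$ agents, its *speakers*. In a *test* of type $j$, each speaker chooses a sign and an *outcome* in $[-1,1]$ results. The *transcript* consists of the initial pose $x_0\in K$ followed by the outcomes so far. The agents will know the transcript only approximately.

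Tests are grouped in stages $l=1,2,\dots$. Let $P_l=K\times[-1,1]^{n_l}$, with the maximum metric, be the space of transcripts at the start of stage $l$, where $n_1=0$. Let $\pi$ denote the projection onto $K$. Fix a finite set $Y_l\subset P_l$ within $2^{-l}$ of every point, and put $R_l=Y_1\times\dots\times Y_l$. Stage $l$ has two parts, which also determine $n_{l+1}$.

1. Each agent privately chooses a *label* in $Y_l$ within $2^{1-l}$ of the current transcript. Its labels so far form its *record*, an element of $R_l$.
2. For each $j\in\mathcal J$ and each tuple $\alpha\in R_l^{S_j}$, in a fixed order, one test of type $j$ is made. Speaker $i$ chooses $+$ if its record is $\alpha_i$, and $-$ otherwise. The outcome is denoted $z_{j,\alpha}$.

A type is *valid* in a run if its speakers obey these rules, and its tests have outcome $1$ when all speakers choose $+$ and outcome $-1$ when all choose $-$. Nothing is assumed about any other outcome. The agents need not know which types are valid.

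**Lemma 1.** *There exist an integer $m$, a compact set $H'\subset P_{m+1}$ and a continuous map $\psi:H'\to K^{(k-1)}$ with the following properties. Every run of $m$ stages with at least one valid type has its transcript in $H'$, and $\psi$ is homotopic in $K$ to $\pi|_{H'}$.*

**Proof.** *Step 1: infinite transcripts.* Give $P_\infty=K\times[-1,1]^{\mathbb N}$ and $R_\infty=\prod_lY_l$ their compact metrizable product topologies. For $m\le\infty$, say that a tuple $\alpha\in R_m^{S_j}$ of type $j$ *explains* $\zeta\in P_\infty$ if, for every finite $l\le m$:

- the $l$-th label of each $\alpha_i$ is within $2^{1-l}$ of the projection of $\zeta$ to $P_l$;
- the entry $z_{j,\alpha|l}$ of $\zeta$ equals $1$, where $\alpha|l$ is the truncation to $l$ labels;
- $z_{j,\beta}=-1$ for every $\beta\in R_l^{S_j}$ that differs from $\alpha|l$ at every speaker.

These conditions are closed in $(\zeta,\alpha)$. For finite $m$ they involve only the first $m$ stages, and they hold for the true records of a valid type.

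For finite $m$, let $H_m$ be the set of transcripts that have an explanation of length $m$, of any type. Let $H^j$ be the set of those with an infinite explanation of type $j$. All these sets are compact, and the $H_m$ decrease. There are finitely many explanations of each finite length, so König's lemma gives

$$
H:=\bigcap_mH_m=\bigcup_{j\in\mathcal J}H^j.
$$

Infinite explanations of a fixed type have two properties.

**(E1)** If $\alpha$ explains $\zeta$, $\beta$ explains $\zeta'$, and $\alpha_i|l=\beta_i|l$ for some speaker $i$, then the projections of $\zeta$ and $\zeta'$ to $P_l$ are within $2^{2-l}$. Thus one speaker's infinite record determines the transcript, and does so continuously.

**(E2)** If $\alpha$ and $\beta$ explain the same transcript, then $\alpha_i=\beta_i$ for some speaker $i$. Otherwise $\alpha|l$ and $\beta|l$ would differ at every speaker for large $l$, and $z_{j,\beta|l}$ would equal both $1$ and $-1$.

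*Step 2: $\dim H\le k-1$.* Fix $j$. For $\zeta\in H^j$, let $c(\zeta)$ be the least number of speakers at which two infinite explanations of $\zeta$ of type $j$ agree. The two explanations may coincide. By (E2), $1\le c(\zeta)\le k$. We show that each set

$$
G_n=\{\zeta\in H^j:\ c(\zeta)=n\},\qquad n=1,\dots,k,
$$

has dimension at most $0$.

Let $a,b\in R_l^{S_j}$ be finite tuples that agree at exactly $n$ speakers. Let $E_{a,b}$ be the compact set of transcripts that have an infinite explanation extending $a$ and one extending $b$. The countably many sets $G_n\cap E_{a,b}$ are closed in $G_n$. They cover $G_n$, as one sees by truncating a minimizing pair of explanations at a large enough length.

Fix a speaker $i$ with $a_i=b_i$, and let $\zeta\in G_n\cap E_{a,b}$. Take any infinite explanations $\alpha$ and $\beta$ of $\zeta$ that extend $a$ and $b$, respectively. They agree at $n$ or more speakers, because $c(\zeta)=n$. They can agree only at the $n$ speakers where $a$ and $b$ do. Hence $\alpha_i=\beta_i$.

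Keeping $\beta$ fixed and varying $\alpha$, we find that $\alpha_i$ is the same for all explanations of $\zeta$ that extend $a$. Call this record $f(\zeta)$. The map $f:G_n\cap E_{a,b}\to R_\infty$ has a closed graph and a compact codomain, so it is continuous. By (E1), it is injective with a continuous inverse. Thus $G_n\cap E_{a,b}$ has dimension at most $0$ by (D1).

Now (D2) gives $\dim G_n\le0$, and (D3) gives $\dim H^j\le k-1$. Since the $H^j$ are closed, (D2) gives $\dim H\le k-1$.

*Step 3: finitely many stages suffice.* Apply (D4) to the cover of $H$ by the open sets $\{b_w\circ\pi>0\}$, and let $\{A_w\}$ be the resulting closed cover. Fix a metric on $P_\infty$. By compactness, for small $r>0$ the open $r$-neighborhood of each $A_w$ in $P_\infty$ lies in $\{b_w\circ\pi>0\}$, and no point lies in more than $k$ of these neighborhoods. Their union $O$ is open and contains $H$, so it contains $H_m$ for some finite $m$.

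For $\zeta\in O$, let $\psi(\zeta)$ have barycentric coordinates proportional to

$$
\max\{0,\ r-\operatorname{dist}(\zeta,A_w)\}.
$$

At most $k$ of these numbers are positive. Each positive one belongs to a vertex of the smallest simplex containing $\pi(\zeta)$. Hence $\psi$ is a continuous map into $K^{(k-1)}$, and straight segments give a homotopy in $K$ from $\pi$ to $\psi$.

Let $H'$ be the projection of $H_m$ to $P_{m+1}$. Membership in $H_m$ depends only on this projection, so padding with zeros embeds $H'$ in $H_m$. Restricting $\psi$ to $H'$ proves the lemma. ∎

**Remark 2.** Step 2 is in the spirit of Hurewicz's theorem on finite-to-one maps (Engelking, 1978), with (E2) in place of a bound on the size of the fibers. Note that (E2) need not reveal any speaker's record. The tuples $000$, $011$, $101$ and $110$ agree pairwise at some speaker, yet have no entry in common.

### 4.3 Control Scheme

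The agents will follow slow references that they know only approximately. We use the sliding variable of (Slotine and Li, 1987) with a bang-bang law. Let $r_i(t)$ be agent $i$'s estimate of a reference pose $r(t)$. At the times $0,\eta,2\eta,\dots$, the agent computes

$$
\hat s_i=\hat v_i+\lambda e(\hat x_i,r_i),\qquad
\tau_i\in\arg\min_{\tau\in U_i}\hat s_i^TB_i(\hat x_i)\tau, \tag{3}
$$

and holds this torque until the next sample.

**Lemma 2.** *Let Assumption 1 hold. Let $\mathcal C\subset\Omega$ be compact, and let $0<\varepsilon\le\frac12$ be such that the closed $2\varepsilon$-neighborhood of $\mathcal C$ lies in $\Omega$. There exist $\lambda,\eta>0$ with the following property. Suppose that $v(0)=0$, that $\delta\le\eta$, and that on a time interval starting at $0$:*

- *$r$ takes values in $\mathcal C$, is $(\lambda\varepsilon/4)$-Lipschitz, and satisfies $r(0)=x(0)$;*
- *$\rho(r_i,r)\le\eta$ at the sampling times, for every healthy agent;*
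- *outside a set of times of measure at most $\eta$, all healthy agents apply (3).*

*Then $\rho(x,r)\le\varepsilon$ and $|v|\le1$ on that interval.*

**Proof.** By Assumption 1, symmetry and compactness, there is $\mu>0$ such that

$$
\sum_{i\notin F}h_{W_i(x)}(s)\ge h_{D_F(x)}(s)+|s^Tg_\theta(x)|+2\mu|s| \tag{4}
$$

for all $s$, $\theta$, $F$ and all $x$ in the stated neighborhood. Take $\lambda\le1$ and $\eta\le\varepsilon/2$. Put $s=v+\lambda e(x,r)$, so that $s(0)=0$. Consider the largest initial interval on which

$$
\rho(x,r)\le\varepsilon,\qquad |s|\le\lambda\varepsilon/2. \tag{5}
$$

On it, $|v|\le3\lambda\varepsilon/2\le1$, and both $\dot e$ and $C_\theta(x,v)$ are $O(\lambda)$. From (1),

$$
M_\theta\dot s+C_\theta s=\sum_{i\in\mathcal N}B_i\tau_i+d-g_\theta+\lambda(M_\theta\dot e+C_\theta e).
$$

The last term is $O(\lambda^2)$. Fix $\lambda$ so that its norm is at most $\mu$. From now on, $c$ denotes constants independent of $\eta$ and of the execution.

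The inputs are bounded, so $x$ and $s$ are $c$-Lipschitz. The sampled vector $B_i(\hat x_i)^T\hat s_i$ is therefore within $c\eta$ of the current $B_i(x)^Ts$. Hence (3) gives

$$
s^TB_i(x)\tau_i\le-h_{W_i(x)}(s)+c\eta.
$$

Let $V=\frac12s^TM_\theta s$. Skew-symmetry and (4) give $\dot V\le-\mu|s|+c\eta$ when all healthy agents apply (3), and $\dot V\le c$ otherwise. Above a level of order $\eta^2$, the function $V$ can thus grow only on a set of measure at most $\eta$. It follows that $V\le c\eta$, and so $|s|<\lambda\varepsilon/2$ if $\eta$ is small.

Finally, almost everywhere that $\rho=\rho(x,r)$ is positive,

$$
\dot\rho\le\frac{e^Tv}{\rho}+\frac{\lambda\varepsilon}{4}\le-\lambda\rho+\frac{3\lambda\varepsilon}{4}.
$$

Hence $\rho\le3\varepsilon/4$. Neither bound in (5) is attained, so (5) holds on the whole interval. ∎

We now assume $\sigma\le\kappa$ and design the protocol.

**Test signals.** For each $F\in\mathcal F$, choose a set $S_F$ and a pose $x_F$ that attain $\sigma_F$. By convex separation and continuity, there are unit vectors $n_F$, torques $\tau_i^F\in U_i$ and numbers $\gamma,\varepsilon_0>0$ such that the closed $\varepsilon_0$-ball about $x_F$ lies in $\Omega$ and, on that ball,

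$$
n_F^T\sum_{i\in S_F}B_i(x)\tau_i^F\ge h_{D_F(x)}(n_F)+2\gamma. \tag{6}
$$

On these balls, with $|v|\le1$, the accelerations allowed by (1) are uniformly bounded. Choose a finite set $\Theta_0\subset\Theta$ such that every $\theta\in\Theta$ has an *approximant* $\theta'\in\Theta_0$ with

$$
|\Phi_\theta-\Phi_{\theta'}|\le\gamma \tag{7}
$$

for all such poses, velocities and accelerations. The types are the pairs $(F,\theta')\in\mathcal F\times\Theta_0$, with speakers $S_F$.

**Paths.** Apply Lemma 1 with $k=\sigma$. Since $\sigma-1<\kappa$, the skeleton $K^{(\sigma-1)}$ is deformable. Following the homotopy from $\pi$ to $\psi$ by this deformation gives a continuous map

$$
\Gamma:H'\times[0,1]\to\Omega,\qquad \Gamma(\zeta,0)=\pi(\zeta),\quad\Gamma(\zeta,1)\in\mathcal T.
$$

The object must also be brought to the poses $x_F$. For each $F$ and each vertex $w$, contract the closed star of $w$ to a point, move that point to $x_F$ within $\Omega$, and extend the homotopy to $K$. This gives $\Gamma_{F,w}:K\times[0,1]\to\Omega$ with

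$$
\Gamma_{F,w}(\xi,0)=\xi,\qquad \Gamma_{F,w}(\xi,1)=x_F\ \text{ whenever }b_w(\xi)>0. \tag{8}
$$

Replace all these paths by their geodesic interpolations at sufficiently many equally spaced nodes. The families remain continuous, stay in $\Omega$, keep their endpoints, and become uniformly Lipschitz in the path parameter. Let $\mathcal C$ be the union of their images.

Choose $\varepsilon\le\varepsilon_0$ as in Lemma 2, and so small that the closed $\varepsilon$-neighborhood of $\Gamma(H'\times\{1\})$ lies in $\mathcal T$. Take $\lambda$ and $\eta$ from that lemma. Every path is traversed in one fixed time, long enough to keep the speed below $\lambda\varepsilon/4$.

**Schedule.** The agents perform the $m$ stages of Section 4.2. A test of type $(F,\theta')$ consists of one excursion for each vertex $w$. The reference runs along $\Gamma_{F,w}(x_0,\cdot)$, rests for one time unit, and returns along the same path.

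Each rest begins with a *pulse* $[t,t+\Delta]$, where $\Delta\le1$. During the pulse, each healthy speaker applies $\pm\tau_i^F$ according to its sign, and the other healthy agents apply zero. At all other times the healthy agents apply (3). The outcome of the test is defined from the true motion by

$$
z=\sum_wb_w(x_0)\operatorname{sat}(o_w),\qquad
o_w=\frac1{\gamma\Delta}\int_t^{t+\Delta}n_F^T\Phi_{\theta'}(x,v,\dot v)\,dt', \tag{9}
$$

where the integral is over the pulse for $w$. After the last test, with transcript $\zeta$, the reference runs along $\Gamma(\zeta,\cdot)$ and stays at its endpoint.

**Estimates.** Agent $i$ replaces $x_0$ by a point of $K$ nearest to $\hat x_i(0)$. It replaces $o_w$ by

$$
\frac1\gamma\,n_F^T\Phi_{\theta'}\Big(\hat x_i(t),\hat v_i(t),\frac{\hat v_i(t+\Delta)-\hat v_i(t)}{\Delta}\Big), \tag{10}
$$

and so obtains an estimated transcript. Its label in stage $l$ is a point of $Y_l$ nearest to that estimate. For the final path it uses a point of $H'$ nearest to its estimate of $\zeta$. These substitutions define $r_i$. They use only the agent's own measurements, the clock and off-line data.

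**Theorem 3.** *Let Assumption 1 hold and let $\sigma\le\kappa$. If $\Delta>0$ and then $\delta>0$ are chosen small enough, the above protocol solves the task.*

**Proof.** The number of pulses is fixed, so their total length is at most $\eta$ for small $\Delta$. During the tests, the reference is a uniformly continuous function of $x_0$ and time. For small $\delta$, all healthy agents therefore know it within $\eta$. Lemma 2 applies until the end of the tests and gives $\rho(x,r)\le\varepsilon$ and $|v|\le1$.

During this period the state lies in a compact set independent of $\Delta$ and $\delta$, and $\dot v$ is uniformly bounded. The map $\Phi_{\theta'}$ is affine in $\dot v$ and Lipschitz in the state. For $\delta\le\Delta$, the estimate (10) thus differs from $o_w$ by $O(\Delta+\delta/\Delta)$. Decreasing $\Delta$ and then $\delta$ makes every healthy agent's transcript error as small as we wish, uniformly over executions. Once this error is at most $2^{-m}$, all healthy agents choose labels as Section 4.2 requires.

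Let $F$ be the actual fault set and $\theta'$ an approximant of the actual parameter. We claim that the type $(F,\theta')$ is valid. Its speakers are healthy. Suppose that they all choose $+$ in a test, and let $b_w(x_0)>0$. By (8), the pulse for $w$ takes place within $\varepsilon_0$ of $x_F$. Equations (1) and (6) give $n_F^T\Phi_\theta\ge2\gamma$ during the pulse, and then (7) gives $o_w\ge1$. Hence $z=1$ in (9). By symmetry, $z=-1$ if all speakers choose $-$. This proves the claim.

By Lemma 1, the true transcript $\zeta$ lies in $H'$, so the final reference is well defined. The point of $H'$ used by each healthy agent differs from $\zeta$ by at most twice that agent's transcript error. Since $\Gamma$ is uniformly continuous, we can make this error so small that $\rho(r_i,r)\le\eta$ on the final path as well.

Lemma 2 now applies for all time, so the protocol is safe. From the fixed time at which the schedule ends, $x$ stays within $\varepsilon$ of $\Gamma(\zeta,1)$, and hence in $\mathcal T$. ∎

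**Remark 3.** The condition $\sigma\le\kappa$ is caused by the differences between the agents' measurements. If all agents receive the same sufficiently accurate measurement, Assumption 1 alone makes every task solvable. They select the same vertex $w$ with largest estimated coordinate $b_w$, so that $b_w(x_0)>0$. They then use (3) to follow a homotopy as in (8) that ends at a point of $\mathcal T$.

## 5. Evaluation on Standard Tasks

We compute $\kappa$ for five tasks.

**Reorientation.** Let $\Omega=\mathbb R^3\times SO(3)$ and $K=\{0\}\times SO(3)$. Suppose that all attitudes in $\mathcal T$ are less than $180^\circ$ from a desired one. Every loop in $\mathcal T$ is then contractible in $\Omega$, whereas $K^{(1)}$ contains a generator of $\pi_1(\Omega)=\mathbb Z/2$. Hence $\kappa=1$.

**Pointing.** Keep $\Omega$ and $K$, and require only that one body axis lie in an open spherical cap. Then $\mathcal T$ is homotopy equivalent to a circle, and $\pi_1(\mathcal T)=\mathbb Z$ maps onto $\pi_1(\Omega)$. So $K^{(1)}$ is deformable. If $K^{(2)}$ were deformable, the isomorphism $\pi_1(K^{(2)})\to\pi_1(\Omega)=\mathbb Z/2$ would factor through $\mathbb Z$, which is impossible. Hence $\kappa=2$.

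**Reorientation with a common quaternion sign.** Let $\Omega=\mathbb R^3\times S^3$ and $K=\{0\}\times S^3$, and suppose that $\mathcal T$ excludes at least one quaternion value. It may contain both signs of the desired quaternion. The skeleton $K^{(2)}$ is contractible in $S^3$, but the identity of $S^3$ is not homotopic to a map that misses a point. Hence $\kappa=3$.

**Transport around an obstacle.** Let $\Omega=(\mathbb R^3\setminus A)\times SO(3)$, and require only that the position lie in an open ball disjoint from $A$. If $A$ is a closed infinite solid cylinder and $K$ is a circle around it at a fixed attitude, then $\kappa=1$. If $A$ is a closed ball and $K$ is a sphere around it, then $\kappa=2$. In both cases the lower skeleta are contractible in $K$, while $K$ is not contractible in $\mathbb R^3\setminus A$.

**Transport in free space.** With the same target and no obstacle, translation deforms every $K$ into $\mathcal T$. Hence $\kappa=\infty$. This value also holds for pose regulation in free space when $K$ contains no $180^\circ$ attitude error, which is the initial condition assumed in (Verginis et al., 2016).

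For proportional wrench sets, the criterion becomes one inequality.

**Corollary 1.** *Let Assumption 1 hold, with $\mathcal F$ the family of all sets of at most $f$ agents. Suppose that $W_i(x)=a_i\mathbb B$ and $D=a_0\mathbb B$ for a symmetric convex body $\mathbb B$, where $a_1\ge\dots\ge a_N>0$ and $a_0\ge0$. Put $a_i=0$ for $i>N$. A task is solvable if and only if*

$$
a_{f+1}+\dots+a_{f+\kappa}>a_0+a_1+\dots+a_f. \tag{11}
$$

*In particular, if the agents are equal and $a_0<a_1$, it is solvable if and only if $f<\kappa$.*

**Proof.** We have $\sigma_F\le\kappa$ exactly when the $\kappa$ largest healthy strengths sum to more than $a_0+\sum_{i\in F}a_i$. The choice $F=\{1,\dots,f\}$ minimizes the first quantity and maximizes the second. Now apply Theorem 1. ∎

The table lists the resulting conditions, in addition to Assumption 1.

| Task | $\kappa$ | No faults | Equal agents, $a_0<a_1$ |
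|---|---|---|---|
| Reorientation; transport around a cylinder | 1 | $a_0<a_1$ | $f=0$ |
| Pointing; transport around a ball | 2 | $a_0<a_1+a_2$ | $f\le1$ |
| Reorientation with a common quaternion sign | 3 | $a_0<a_1+a_2+a_3$ | $f\le2$ |
| Transport in free space | $\infty$ | none | none |

For example, take one hundred healthy agents of unit strength, a load that they can hold, and $a_0=1.5$. The disturbance can cancel any single agent. For small enough noise, the team can nevertheless point an axis from every initial attitude. No deterministic protocol solves the reorientation task, and adding more such agents does not change this.

## 6. Conclusion

For deterministic teams with symmetric convex input bounds that can hold their load, regulation without communication is solvable at some positive noise level exactly when the signaling order of the team does not exceed the obstruction index of the task. This one condition accounts for disturbances, fixed arbitrary faults and pose-dependent wrench limits, and it is unaffected by unknown dynamic parameters in a compact set.

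The protocol is obtained through compactness arguments, and we have no useful bounds on its number of tests, its completion time or its admissible noise. Such bounds, randomized protocols, time-varying fault sets, and a criterion for general tasks with asymmetric wrench sets are not addressed here.

## References

Albert, A. and Rajsbaum, S. (2026). Solving approximate agreement on continuous and discrete spaces. arXiv:2606.23260.

Belabbas, M.-A. and Ko, J. (2024). Dynamic global feedback stabilization: why do the twist? arXiv:2404.18380.

Bhat, S.P. and Bernstein, D.S. (2000). A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39.

Borowsky, E. and Gafni, E. (1993). Generalized FLP impossibility result for t-resilient asynchronous computations. *ACM Symposium on Theory of Computing*.

Chaudhuri, S. (1993). More choices allow more faults: set consensus problems in totally asynchronous systems. *Information and Computation*, 105.

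Culbertson, P., Slotine, J.-J., and Schwager, M. (2021). Decentralized adaptive control for collaborative manipulation of rigid bodies. *IEEE Transactions on Robotics*. arXiv:2005.03153.

Engelking, R. (1978). *Dimension Theory*. North-Holland.

Filippov, A.F. (1962). On certain questions in the theory of optimal control. *SIAM Journal on Control*, 1.

Fischer, M.J., Lynch, N.A., and Paterson, M.S. (1985). Impossibility of distributed consensus with one faulty process. *Journal of the ACM*, 32.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.

Herlihy, M. and Shavit, N. (1999). The topological structure of asynchronous computability. *Journal of the ACM*, 46.

Khatib, O., Yokoi, K., Chang, K., Ruspini, D., Holmberg, R., and Casal, A. (1996). Vehicle/arm coordination and multiple mobile manipulator decentralized cooperation. *IEEE/RSJ International Conference on Intelligent Robots and Systems*.

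Lin, F., Wang, M., Su, H., and Tayebi, A. (2026). Distributed hybrid feedback for global pose synchronization of multiple rigid body systems on SE(3). arXiv:2603.22773.

Mayhew, C.G., Sanfelice, R.G., and Teel, A.R. (2011). Quaternion-based hybrid control for robust global attitude tracking. *IEEE Transactions on Automatic Control*, 56.

Mayhew, C.G. and Teel, A.R. (2013). Global stabilization of spherical orientation by synergistic hybrid feedback with application to reduced-attitude tracking for rigid bodies. *Automatica*, 49.

Rybicki, J. and Verbitsky, Y. (2026). Solvability of approximate agreement on graphs and simplicial complexes. arXiv:2606.24666.

Saks, M. and Zaharoglou, F. (2000). Wait-free k-set agreement is impossible: the topology of public knowledge. *SIAM Journal on Computing*, 29.

Sanfelice, R.G., Messina, M.J., Tuna, S.E., and Teel, A.R. (2006). Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points. *American Control Conference*.

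Santoro, N. and Widmayer, P. (1989). Time is not a healer. *Symposium on Theoretical Aspects of Computer Science*.

Slotine, J.-J.E. and Li, W. (1987). On the adaptive control of robot manipulators. *International Journal of Robotics Research*, 6.

Verginis, C.K., Mastellaro, M., and Dimarogonas, D.V. (2016). Robust quaternion-based cooperative manipulation without force/torque information. arXiv:1610.01297.

Verginis, C.K., Mastellaro, M., and Dimarogonas, D.V. (2020). Robust cooperative manipulation without force/torque measurements: control design and experiments. *IEEE Transactions on Control Systems Technology*. arXiv:1710.11088.

Wang, Z. and Schwager, M. (2015). Multi-robot manipulation with no communication using only local measurements. *IEEE Conference on Decision and Control*.

Witsenhausen, H.S. (1968). A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6.
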